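\documentclass[final]{siamltex}

\usepackage{amsmath}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbf{R}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Epi}{\mathrm{Epi}}
\newcommand{\Vh}{V_{\epsilon,h}}

\title{A Direct Convergence Proof for Guigue's Approximation of the
Set-Valued Return Function in Finite Horizon Multiobjective Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
This paper gives a short, elementary proof of Guigue's convergence theorem for
finite-horizon multiobjective optimal control problems. The theorem states that
the epigraph of an approximate set-valued return function, computed by dynamic
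programming with time step $\epsilon$ on a lattice of step $h$, converges to the
epigraph of the exact one when $\epsilon \to 0$ and $h/\epsilon \to 0$. We keep
the original assumptions: the control space is compact, the dynamics and the
running cost are bounded, continuous, and Lipschitz in the state, and the state
is unconstrained. No convexity is assumed. We first match the moves of the scheme
with controls over a single step. One backward induction then compares the two
return functions, without Viability Theory, the Relaxation Theorem, or
compactness of trajectories. The same induction bounds the Hausdorff distance
between the two epigraphs by a constant times $\epsilon + h/\epsilon$. An example
shows that this order cannot be improved for this scheme.
\end{abstract}

\pagestyle{myheadings} \thispagestyle{plain}
\markboth{A DIRECT CONVERGENCE PROOF}{A DIRECT CONVERGENCE PROOF}

\section{Introduction}

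When a control system is judged by $p$ costs at once, the optimal value is
replaced by the Pareto optimal set, made of the attainable cost vectors that
cannot be improved in one component without being worsened in another. Seen as a
function of the initial time and state, this set is the set-valued return
function $V$ \cite{Guigue11}. Without convexity, minimizing weighted sums of the
costs may miss most of it, and other numerical methods are needed.

Kumar and Vladimirsky \cite{KV} add budget variables to the state and solve a
scalar Hamilton-Jacobi-Bellman equation. Guigue, Ahmadi, Hayes, and Langlois
\cite{GAHL} discretize the problem in time, and then discretize the resulting
set-valued dynamic programming equation in the state. We are concerned with the
later scheme of Guigue \cite{Guigue}, which produces finite sets on a lattice.
The main result of that paper (Corollary~6.4; we use the numbering of the arXiv
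version) is that the epigraph of the approximation converges to the epigraph of
$V$ in the sense of Painlev\'e-Kuratowski. Its proof, the only one we know of,
has three stages. The epigraph of $V$ is identified with a viability kernel, by
means of the Relaxation Theorem and the compactness of trajectories. Two
successive discretizations of an extended differential inclusion are shown to
satisfy the five hypotheses of the approximation theory of Cardaliaguet,
Quincampoix, and Saint-Pierre \cite{CQS}, which supplies the limit. Two inductions
then identify the discrete viability kernel with the epigraph of the
approximation.

In this paper, we compare the two return functions directly. The velocities used
by the scheme are exactly the time averages of the dynamics and running cost when
the state is frozen. Hence, over one step, every move of the scheme is matched by
a control, and every control is matched by a move. The exact and the discrete
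dynamic programming equations thus become unions over \emph{the same} set of
matched pairs, and they can be compared term by term. A single induction gives
both inclusions at once, together with the error bound $O(\epsilon + h/\epsilon)$;
no rate is proved in the version of \cite{Guigue} just cited. Besides the
existence and uniqueness of trajectories, we only use basic facts on convex sets
in finite dimension.

The ideas combined here have well-known sources. Realizing a convex combination
of velocities by switching between controls is the classical idea behind
relaxation \cite[\S 2.7]{Vinter}. Propagating a one-step error through a dynamic
programming equation is standard for a single objective \cite[Chapter~VI]{BCD}.
The closest estimates are those for the Euler scheme for differential inclusions,
due to Dontchev and Farkhi \cite{DF} and, on a spatial grid, to Beyn and Rieger
\cite{BR}; errors of the form $\epsilon + h/\epsilon$ are familiar in that
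setting. Removing the Pareto minimization by adding $\R^p_+$ is already done in
\cite{Guigue}. Zhao and Zhu \cite{ZZ} use this device to prove that a related
Bellman operator is a contraction, but they follow \cite{CQS} to pass to the
continuous problem. Our contribution is the resulting direct proof, with its
error bound, for the scheme of \cite{Guigue} exactly as defined there. The two
identifications with viability kernels are neither used nor reproved.

We describe the control problem in \S\ref{s:problem} and prove two facts on
Pareto optimal sets in \S\ref{s:moo}. The scheme is recalled in
\S\ref{s:scheme}, and its convergence is proved in \S\ref{s:conv}. An example
follows in \S\ref{s:ex}, and \S\ref{s:con} concludes.

\section{The multiobjective optimal control problem} \label{s:problem}

All spaces, products included, carry the supremum norm, and $\B$ is the closed
unit ball. We write $\mathbf{1} = (1,\ldots,1)$, and $d_H$ for the Hausdorff
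distance.

Let $I = [0,T]$ with $0 < T < \infty$, and let $U \subset \R^m$ be nonempty and
compact. The dynamics $\mathbf{f}$ and the running cost $\mathbf{L}$ form a
continuous function
$\bg = (\mathbf{f},\mathbf{L}) : \R^n \times U \to \R^n \times \R^p$. We assume
that, for some $M \geq 1$ and $K > 0$,
\begin{equation} \label{eq:hyp}
\|\bg(\bx,\bu)\| \leq M, \qquad
\|\bg(\bx,\bu) - \bg(\bx',\bu)\| \leq K \|\bx - \bx'\|
\end{equation}
for all $\bx,\bx' \in \R^n$ and $\bu \in U$. These are the assumptions of
\cite{Guigue}, in whose notation $M = \max\{1,M_\mathbf{f},M_\mathbf{L}\}$ and
$K = \max\{K_\mathbf{f},K_\mathbf{L}\}$.

A control is a measurable function $\bu(\cdot) : (-\infty,T] \to U$. We allow
negative times because the lattice will extend slightly beyond $I$. Given
$t \leq T$, $\bx \in \R^n$, and a control, let $\bx(\cdot)$ be the solution on
$[t,T]$ of $\dot{\bx}(s) = \mathbf{f}(\bx(s),\bu(s))$, $\bx(t) = \bx$. Its cost is
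$$ \mathbf{J}(t,\bx,\bu(\cdot)) = \int_t^T \mathbf{L}(\bx(s),\bu(s)) \, \mathrm{d}s. $$
The objective space $Y(t,\bx) \subset M(T-t)\B$ is the set of these costs over
all controls.

As the system is autonomous, a control can be shifted in time, and then truncated
or extended. This gives
\begin{equation} \label{eq:time}
d_H(Y(t,\bx),Y(t',\bx)) \leq M|t-t'|, \qquad t,t' \leq T.
\end{equation}
Controls can also be split and concatenated at any time $t' \in [t,T]$. With
$\bx' = \bx(t')$ and
$\bz = \int_t^{t'} \mathbf{L}(\bx(s),\bu(s)) \, \mathrm{d}s$, this gives
\begin{equation} \label{eq:split}
\mathbf{J}(t,\bx,\bu(\cdot)) \in \bz + Y(t',\bx') \subset Y(t,\bx).
\end{equation}

Finally, let $G(\bx) \subset M\B$ be the closed convex hull of $\bg(\bx,U)$,
which is denoted $\mathrm{FL}^+(\bx)$ in \cite{Guigue}.

\begin{lemma} \label{lem:mean}
Let $t < t' \leq T$ and $\bx \in \R^n$. Then $G(\bx)$ is the set of the averages
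$$ \frac{1}{t'-t} \int_t^{t'} \bg(\bx,\bu(s)) \, \mathrm{d}s $$
over all controls $\bu(\cdot)$.
\end{lemma}
\begin{proof}
The average of a function with values in a closed convex set lies in that set.
Conversely, $\bg(\bx,U)$ is compact, so its convex hull is already closed. Any
element of $G(\bx)$ is therefore a finite convex combination
$\sum_i \lambda_i \bg(\bx,\bu_i)$. It is the average for a control that takes the
values $\bu_i$ on consecutive intervals of lengths $\lambda_i(t'-t)$.
\end{proof}

\section{Multiobjective optimization} \label{s:moo}

Let $P = \R^p_+$. The Pareto optimal set of $S \subset \R^p$ is
$\mathcal{E}(S) = \{\by \in S : S \cap (\by - P) = \{\by\}\}$. The set-valued
return function and its epigraph are
\begin{gather*}
V(t,\bx) = \mathcal{E}(\cl(Y(t,\bx))), \\
\Epi(V) = \{(t,\bx,\by) : t \in I, \ \bx \in \R^n, \ \by \in V(t,\bx) + P\}.
\end{gather*}
We compare nonempty bounded sets $S,S' \subset \R^p$ by
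$$ D(S,S') = d_H(S+P,S'+P). $$
Clearly, $D$ satisfies the triangle inequality and $D \leq d_H$. The next lemma
says that $D$ does not see Pareto minimization, and that unions can be compared
term by term. Part (a) is the classical external stability property \cite{SNT}.

\begin{lemma} \label{lem:D}
Let $S,S' \subset \R^p$ be nonempty and bounded.
\begin{enumerate}
\item[\rm (a)] The set $\mathcal{E}(\cl(S)) + P$ is equal to the closed set
$\cl(S) + P$. In particular, $D(\mathcal{E}(\cl(S)),S) = 0$.
\item[\rm (b)] If $S = \bigcup_i (\bz_i + S_i)$ and
$S' = \bigcup_i (\bz'_i + S'_i)$, with the same index set and with $S_i,S'_i$
nonempty, then
$$ D(S,S') \leq \sup_i \big( \|\bz_i - \bz'_i\| + D(S_i,S'_i) \big). $$
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Given $\by \in \cl(S)$, minimize the sum of the coordinates over the compact
set $\cl(S) \cap (\by - P)$. A minimizer belongs to $\mathcal{E}(\cl(S))$, so
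$\by \in \mathcal{E}(\cl(S)) + P$, and the equality follows. The sum of a compact
set and a closed set is closed.

(b) A point of $\bz_i + S_i + P$ is at distance at most
$\|\bz_i - \bz'_i\| + D(S_i,S'_i)$ from $\bz'_i + S'_i + P \subset S' + P$. The
same holds with $S$ and $S'$ exchanged.
\end{proof}

\section{Approximation of the set-valued return function} \label{s:scheme}

In this section, we recall the scheme of \cite[\S 6]{Guigue}. We assume that
$0 < 4h \leq \epsilon \leq 1$, which eventually holds when $\epsilon \to 0^+$ and
$h/\epsilon \to 0^+$. Let $\R_h = h\mathbf{Z}$ and
$$ \alpha = 2h + \epsilon h K + \epsilon^2 K M. $$
A \emph{node} is a point $(t_h,\bx_h) \in \R_h \times \R^n_h$ with
$-h \leq t_h \leq T+h$. It is \emph{terminal} if $t_h \geq T - M\epsilon - h$.
A \emph{move} from a nonterminal node is a triple
$(t'_h,\bx'_h,\bz_h) \in \R_h \times \R^n_h \times \R^p_h$ such that
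\begin{equation} \label{eq:move}
|t'_h - t_h - \epsilon| \leq 2h \quad \mbox{and} \quad
\|(\bx'_h - \bx_h,\bz_h) - \epsilon\bv\| \leq \alpha
\end{equation}
for some $\bv \in G(\bx_h)$. There are finitely many moves from such a node, and
rounding to the lattice provides at least one for each $\bv \in G(\bx_h)$. As
$4h \leq \epsilon$ and $M \geq 1$, every move satisfies
\begin{equation} \label{eq:tau}
\epsilon/2 \leq t'_h - t_h \leq 2\epsilon, \qquad t'_h < T + h.
\end{equation}
In particular, $(t'_h,\bx'_h)$ is again a node.

Fix a constant $\overline{M} \geq 0$. The scheme starts from
$\Vh^0(t_h,\bx_h) = \{c(t_h)\mathbf{1}\}$, where $c(t_h)$ is the number
$-(T - \max\{t_h-h,0\})\overline{M} - h$ rounded up to $\R_h$. Thus,
\begin{equation} \label{eq:init}
-(T - t_h + h)\overline{M} - h \leq c(t_h) \leq 0.
\end{equation}
This is the initialization of \cite{Guigue} written out: $c(t_h)\mathbf{1}$ is
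the least $\by_h \in \R^p_h$ for which $(t_h,\bx_h,\by_h)$ is within $h$ of the
set $\{(t,\bx,\by) : t \in I, \ \by \in -(T-t)\overline{M}\mathbf{1} + P\}$.
The iteration leaves the values at terminal nodes unchanged, and at the other
nodes it sets
\begin{equation} \label{eq:scheme}
\Vh^{k+1}(t_h,\bx_h) = \mathcal{E}\bigg( \bigcup_{(t'_h,\bx'_h,\bz_h)}
\big( \bz_h + \Vh^{k}(t'_h,\bx'_h) \big) \bigg),
\end{equation}
where the union is over the moves from $(t_h,\bx_h)$.

All these values are nonempty finite subsets of $\R^p_h$. By (\ref{eq:tau}) and
induction on $k$, we have $\Vh^{k+1} = \Vh^k$ at every node with
$t_h \geq T - k\epsilon/2$, so the sequence is constant for
$k \geq 2(T+h)/\epsilon$. Its final term $\Vh$, denoted $\Vh^{k(\epsilon,h)}$ in
\cite{Guigue}, is the approximate set-valued return function. It satisfies
(\ref{eq:scheme}) without the superscripts. Its epigraph is
$$ \Epi_h(\Vh) = \{(t_h,\bx_h,\by_h) : (t_h,\bx_h) \mbox{ is a node}, \
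\by_h \in \Vh(t_h,\bx_h) + (P \cap \R^p_h)\}. $$

\section{Convergence of the approximate set-valued return function}
\label{s:conv}

We compare $\Vh$ at a node with the objective space at an \emph{arbitrary} state.
This lets the induction absorb the drift between discrete and exact trajectories.
Set
$$ \delta = M\epsilon + \frac{2(\alpha + 2Mh)}{K\epsilon}, \qquad
\eta = (M + \overline{M})(M\epsilon + 2h) + h. $$
The shift by $h$ in the next statement only serves to keep all times at most $T$.

\begin{proposition} \label{prop:main}
Let $(t_h,\bx_h)$ be a node and $t = t_h - h$. Then, for all $\bx \in \R^n$,
$$ D(\Vh(t_h,\bx_h),Y(t,\bx)) \leq
\big(e^{K(T-t)} - 1\big)\big(\|\bx_h - \bx\| + \delta\big) + \eta. $$
\end{proposition}
\begin{proof}
We use backward induction on $t_h$, which takes finitely many values. At a
terminal node, $0 \leq T - t \leq M\epsilon + 2h$. By (\ref{eq:init}) and
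$Y(t,\bx) \subset M(T-t)\B$, the left-hand side is then at most $\eta$.

Let now $(t_h,\bx_h)$ be nonterminal, and put $r = \|\bx_h - \bx\| + \delta$.
Given a move $(t'_h,\bx'_h,\bz_h)$, write $\tau = t'_h - t_h$ and
$t' = t + \tau = t'_h - h$, so that $t < t' < T$ by (\ref{eq:tau}). Say that this
move and a control $\bu(\cdot)$ are \emph{matched} if (\ref{eq:move}) holds with
$$ \bv = \frac{1}{\tau} \int_t^{t'} \bg(\bx_h,\bu(s)) \, \mathrm{d}s. $$
By Lemma~\ref{lem:mean}, every move is matched with a control. Conversely, every
control is matched with a move: round $t_h + \epsilon$ to get $t'_h$, form the
average $\bv \in G(\bx_h)$, and round $\epsilon\bv$ to get
$(\bx'_h - \bx_h,\bz_h)$.

For a matched pair, let $\bx(\cdot)$ be the trajectory of $\bu(\cdot)$ starting
from $(t,\bx)$, and let $\bx'$ and $\bz$ be as in (\ref{eq:split}). Since all
moves and all controls occur in matched pairs, (\ref{eq:scheme}) and
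(\ref{eq:split}) give
\begin{equation} \label{eq:unions}
\begin{aligned}
\Vh(t_h,\bx_h) &= \mathcal{E}\Big( \bigcup \big(\bz_h + \Vh(t'_h,\bx'_h)\big) \Big), \\
Y(t,\bx) &= \bigcup \big(\bz + Y(t',\bx')\big),
\end{aligned}
\end{equation}
where both unions are over the matched pairs.

Fix such a pair. By (\ref{eq:move}), the discrete increment
$(\bx'_h - \bx_h,\bz_h)$ is within $\alpha + 2Mh$ of
$\tau\bv = \int_t^{t'} \bg(\bx_h,\bu(s)) \, \mathrm{d}s$. The exact increment is
$(\bx' - \bx,\bz) = \int_t^{t'} \bg(\bx(s),\bu(s)) \, \mathrm{d}s$, and
$\|\bx_h - \bx(s)\| \leq \|\bx_h - \bx\| + M(s-t)$. Hence, by (\ref{eq:hyp}) and
$\epsilon/2 \leq \tau \leq 2\epsilon$, the two increments differ by at most
$$ \alpha + 2Mh + K\tau\big(\|\bx_h - \bx\| + M\tau/2\big) \leq K\tau r. $$
It follows that $\|\bz_h - \bz\| \leq K\tau r$ and
$\|\bx'_h - \bx'\| + \delta \leq (1 + K\tau) r$. The induction hypothesis, applied
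to the node $(t'_h,\bx'_h)$ and the state $\bx'$, yields
\begin{align*}
\|\bz_h - \bz\| + D(\Vh(t'_h,\bx'_h),Y(t',\bx'))
&\leq K\tau r + \big(e^{K(T-t')} - 1\big)(1 + K\tau) r + \eta \\
&= \big((1 + K\tau) e^{K(T-t')} - 1\big) r + \eta \\
&\leq \big(e^{K(T-t)} - 1\big) r + \eta.
\end{align*}
This bound does not depend on the pair. Applying Lemma~\ref{lem:D} to
(\ref{eq:unions}), where the first union is a finite set, completes the induction.
\end{proof}

We can now state the main result. Part (c) is Corollary~6.4 of \cite{Guigue}.

\begin{theorem} \label{th:main}
Under the assumptions of \S\ref{s:problem}, there are constants $C$ and $C'$,
depending only on $T$, $K$, $M$, and $\overline{M}$, such that the following
holds for $0 < 4h \leq \epsilon \leq 1$.
\begin{enumerate}
\item[\rm (a)] For every node $(t_h,\bx_h)$ and every $(t,\bx) \in I \times \R^n$,
$$ D(\Vh(t_h,\bx_h),V(t,\bx)) \leq
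C\big(|t_h - t| + \|\bx_h - \bx\| + \epsilon + h/\epsilon\big). $$
\item[\rm (b)] $d_H(\Epi_h(\Vh),\Epi(V)) \leq C'(\epsilon + h/\epsilon)$.
\item[\rm (c)] In the sense of Painlev\'e-Kuratowski,
$$ \lim_{\epsilon \to 0^+, \ h/\epsilon \to 0^+} \Epi_h(\Vh) = \Epi(V). $$
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By (\ref{eq:time}) and Lemma~\ref{lem:D}(a),
$$ D(Y(t_h - h,\bx),V(t,\bx)) \leq M(|t_h - t| + h). $$
Add this to the bound of Proposition~\ref{prop:main}. The exponential there is at
most $e^{K(T+1)}$. Moreover, $h$ and $\eta$ are $O(\epsilon)$, and
$$ \delta = 3M\epsilon + 2h + \frac{4(1+M)}{K} \, \frac{h}{\epsilon}. $$

(b) Every node is within $h$ of a point of $I \times \R^n$, and conversely. Also,
$d_H(P,P \cap \R^p_h) \leq h$. By (a), the distance between the epigraphs is
therefore at most $C(2h + \epsilon + h/\epsilon) + h$.

(c) Take any sequence of parameters with $\epsilon \to 0$ and $h/\epsilon \to 0$.
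By (b), each point of $\Epi(V)$ is a limit of points of $\Epi_h(\Vh)$. Conversely,
suppose that points $(t_h,\bx_h,\by_h) \in \Epi_h(\Vh)$ converge to
$(t,\bx,\by)$ along a subsequence. Then $t \in I$ and, by (a), the distance from
$\by_h$ to $V(t,\bx) + P$ tends to zero. This set is closed by
Lemma~\ref{lem:D}(a), so $(t,\bx,\by) \in \Epi(V)$.
\end{proof}

\begin{remark}
Two conditions imposed in \emph{\cite{Guigue}} were not needed: that $T$ be a
multiple of $h$, and the inequality \emph{(6.3)} there, which relates $\epsilon$,
$h$, and $\overline{M}$.
\end{remark}

\begin{remark}
The proof uses the lattice values $c(t_h)$ only through \emph{(\ref{eq:init})}.
It therefore covers the zero terminal values of Algorithm~\emph{2} in
\emph{\cite{Guigue}}. It also allows moves to be discarded, as long as every
control remains matched with a move. For instance, one may keep a single
admissible time $t'_h$ at each node and, for each $\bv$, only a lattice point
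$\bz_h$ nearest to the cost component of $\epsilon\bv$. These are two of the
simplifications made in the computations of \emph{\cite[Remark~8.1]{Guigue}}.
\end{remark}

\section{An example} \label{s:ex}

We show that the order in Theorem~\ref{th:main}(b) cannot be improved for the
scheme of \S\ref{s:scheme}. Take $\mathbf{L} = \mathbf{0}$ and any $\mathbf{f}$
allowed in \S\ref{s:problem}, so that $\Epi(V) = I \times \R^n \times P$. Suppose
that $M\epsilon + h \leq T/2$. Let $\beta$ be $\alpha$ rounded down to $\R_h$;
then $\beta \geq h + KM\epsilon^2$.

From every nonterminal node there is a move with $\bz_h = -\beta\mathbf{1}$.
Follow such moves from the node $(0,\mathbf{0})$ until a terminal node is reached.
By (\ref{eq:tau}), this takes $N \geq T/(4\epsilon)$ moves. At the terminal node,
$\mathbf{0} \in \Vh + P$ by (\ref{eq:init}). Going back along the moves with
(\ref{eq:scheme}) and Lemma~\ref{lem:D}(a), we find that the lattice point
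$(0,\mathbf{0},-N\beta\mathbf{1})$ belongs to $\Epi_h(\Vh)$. Hence,
$$ d_H(\Epi_h(\Vh),\Epi(V)) \geq N\beta \geq
\frac{T}{4}\Big(KM\epsilon + \frac{h}{\epsilon}\Big). $$

\section{Conclusion} \label{s:con}

For bounded Lipschitz data, the convergence theorem of \cite{Guigue} follows from
one backward induction over matched moves and controls, and the error between the
epigraphs is of order at most $\epsilon + h/\epsilon$. The choice $h = \epsilon^2$
made in the computations of \cite{Guigue} balances the two terms. As in that
paper, the theorem concerns the sets $V + \R^p_+$; it does not bound the Hausdorff
distance between the Pareto optimal sets themselves.

The proof relies on the fact that any control can be applied from any state. This
fails under state constraints, which we have not treated and for which Viability
Theory remains a natural tool.

\end{document}
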